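# Infinite directions in Minty type vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Minty variational inequalities whose Dini derivative may contain infinite elements. The image space is a topological vector space ordered by a proper closed convex cone with nonempty interior. Suppose that the feasible set is star-shaped at a solution and that the function has closed level sets along the segments issuing from it. We prove that the function increases along these segments, provided that one functional of the polar cone is positive on all the infinite directions allowed in the inequality. In separable spaces and in superreflexive Banach spaces this condition on the directions is also necessary. The results answer two questions of Crespi, Ginchev and Rocca. In particular, all infinite directions of a pointed cone may be allowed in a separable space, but not always in a nonseparable Hilbert space.

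**Keywords.** Minty vector variational inequality, increasing-along-rays property, infinite elements, lower semicontinuity, vector optimization.

**Mathematics Subject Classification.** 47J20, 49J52, 90C29

## Introduction

A variational inequality (VI) of Minty type [14] tests a point $x^*$ against derivatives taken at all the other feasible points. For a radially lower semicontinuous (lsc) real function on a set star-shaped at $x^*$, Crespi, Ginchev and Rocca [2] showed that $x^*$ passes this test exactly when the function increases along the rays issuing from $x^*$. Lassonde [13] gave a version for subdifferentials.

The paper [3] treats functions $f:K\to Y$, where $Y$ is ordered by a proper closed convex cone $C$ with nonempty interior. Since difference quotients may be unbounded, an infinite element $v_\infty$ is attached to each direction $v\neq0$. The inequalities considered there have the form

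$$
f'(x,x^*-x)\cap(-C_D)\neq\emptyset,\qquad x\in K, \tag{1}
$$

where $D\subset C\setminus\{0\}$ and $-C_D=(-C)\cup\{(-c)_\infty\mid c\in D\}$. A solution is shown to force increase along rays when $D=\emptyset$ [3, Theorem 3] and when $D=\operatorname{int}C$ [3, Theorems 5 and 8]. These theorems assume that $\langle\xi,f\rangle$ is radially lsc for every $\xi$ in the polar cone $C'$.

The converse, proved for $Y=\mathbb R^m$ [3, Theorem 4], needs $D=C\setminus\{0\}$. With this choice (1) is called the *extended VI*. The difference matters already for $C=\mathbb R^2_+$: the increasing function $f(x)=(x,-\sqrt{1-x})$ on $[0,1]$ has $f'(1,-1)=\{(0,-1)_\infty\}$. On the other hand, Example 6 of [3] shows that the extended VI does not force increase along rays when $C$ is a half-plane. Two questions are left open in [3]:

1. Can the semicontinuity of all the scalarizations be weakened to closedness of the level sets of $f$ along rays?
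2. Is there a counterexample for the extended VI with a pointed cone?

Later work concerns well-posedness of functions increasing along rays [8], and Minty principles for set-valued problems, based on scalar Dini derivatives or on convexity type assumptions [4–6]. To our knowledge it settles neither question.

We weaken the semicontinuity and enlarge $D$ at the same time. For $K$ star-shaped at $x^*$, Theorem 2 requires only closed level sets along rays and a functional of $C'$ that is positive on $D$. It also covers the sets of [3, Theorem 8], which are not assumed star-shaped, so the first question has a positive answer. Theorem 3 shows that the condition on $D$ is necessary when $Y$ is separable or superreflexive. The answer to the second question is negative in every separable space (Corollary 1) and positive in a nonseparable Hilbert space (Example 2).

## 1. Preliminaries

Throughout, $K$ lies in a real linear space $X$, and $Y$ is a real topological vector space. The cone $C\ne Y$ is closed and convex, and $e$ is a fixed point of its interior. We write $y\le z$ for $z-y\in C$. The cone is *pointed* if $C\cap(-C)=\{0\}$.

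The polar cone $C'$ consists of the continuous linear functionals that are nonnegative on $C$. By separation, $C'\neq\{0\}$, and $y\in C$ if and only if $\langle\xi,y\rangle\ge0$ for all $\xi\in C'$. We call $\xi$ *positive on $D$* if $\langle\xi,c\rangle>0$ for every $c\in D$. Each nonzero $\xi\in C'$ is positive on $\operatorname{int}C$.

The Gerstewitz functional $\varphi(y)=\inf\{r\in\mathbb R\mid y\le re\}$ is finite, sublinear and continuous, and $\varphi(y)\le r$ is equivalent to $y\le re$; see [9]. Consequently,

$$
y_n\to y\quad\Longrightarrow\quad y_n\le y+\varepsilon_ne\ \text{ for some }\varepsilon_n\to0^+. \tag{2}
$$

We use the space $\tilde Y$ of [3], obtained by adding to $Y$ the elements $v_\infty$, $v\ne0$, with $(\lambda v)_\infty=v_\infty$ for $\lambda>0$. A sequence $(y_n)$ in $Y$ converges to $v_\infty$ if, for each $y\in Y$ and each open cone $W$ containing $v$, it eventually lies in $y+W$. An open cone is an open set invariant under multiplication by positive numbers.

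**Lemma 1.** *(a) If $v_n\to v\neq0$ and $\mu_n\to+\infty$, then $\mu_nv_n\to v_\infty$.*

*(b) If $y_n\to(-c)_\infty$ and $\langle\xi,c\rangle>0$ for some $\xi\in C'$, then $y_n/\mu_n\to-c$ for suitable $\mu_n>0$.*

*Proof.* (a) For $y$ and $W$ as above, $v_n-y/\mu_n\in W$ eventually, and then $\mu_nv_n\in y+W$.

(b) Put $\mu(y)=-\langle\xi,y\rangle/\langle\xi,c\rangle$. For each open neighborhood $V$ of $-c$, the set $\{y\mid\mu(y)>0,\ y/\mu(y)\in V\}$ is an open cone containing $-c$. It eventually contains $y_n$, so we may take $\mu_n=\mu(y_n)$ for large $n$. ∎

Let $f:K\to Y$, $x\in K$ and $u\in X$. The *Dini derivative* $f'(x,u)$ is the set of limits in $\tilde Y$ of sequences

$$
q_n=\frac{f(x+s_nu)-f(x)}{s_n},\qquad s_n\to0^+,\quad x+s_nu\in K.
$$

Following the idea of epiderivatives [10], we let $f'_C(x,u)$ be the set of limits in $\tilde Y$ of sequences $y_n\in q_n+C$, with $(q_n)$ as above. It contains $f'(x,u)$. Hence each solution $x^*\in K$ of (1) also solves

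$$
f'_C(x,x^*-x)\cap(-C_D)\neq\emptyset,\qquad x\in K. \tag{3}
$$

Given $x^*,x\in K$, put $x(t)=x^*+t(x-x^*)$ and $A_x=\{t\in[0,1]\mid x(t)\in K\}$. We use the following notation.

- $x^*\in\ker K$ means that $A_x=[0,1]$ for all $x\in K$.
- $f\in IAR^+(K,x^*)$ means that $x^*\in\ker K$ and $f(x(s))\le f(x(t))$ whenever $x\in K$ and $0\le s<t\le1$.
- $f\in RLSC(K,x^*)$ means that $\{t\in A_x\mid f(x(t))\le y\}$ is closed in $[0,1]$ for all $x\in K$ and $y\in Y$.

If the real functions $\langle\xi,f\rangle$, $\xi\in C'\setminus\{0\}$, belong to $RLSC(K,x^*)$, then so does $f$, since its level sets are intersections of theirs. The converse fails [3, Example 3].

The point $x^*$ is an *$a$-minimizer* if $f(x^*)\le f(x)$ for all $x\in K$. It is a *$w$-minimizer* if no value of $f$ lies in $f(x^*)-\operatorname{int}C$. The $IAR^+$ property makes $x^*$ an $a$-minimizer, and every $a$-minimizer is a $w$-minimizer.

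## 2. A monotonicity theorem for lsc vector functions

In this section we fix $\xi\in C'$, a set $A\subset[0,1]$ and a function $g:A\to Y$ satisfying two assumptions.

**(H1)** For each $y\in Y$ the set $A(y)=\{t\in A\mid g(t)\le y\}$ is closed in $[0,1]$.

**(H2)** For each $t\in A\setminus\{0\}$ there are points $t_n\in A$ with $t_n<t$ and $t_n\to t$, numbers $\lambda_n>0$ and $\varepsilon_n\to0^+$, and a vector $c\in C$, such that

$$
g(t_n)\le g(t)+\lambda_n(\varepsilon_ne-c) \tag{4}
$$

and one of the following cases occurs:

- $1^\circ$. $c=0$ and $\lambda_n=t-t_n$;
- $2^\circ$. $\langle\xi,c\rangle>0$.

We call $t$ *regular* if these data can be chosen with $(\lambda_n)$ bounded. We say that $g$ *increases on* an interval $J\subset[0,1]$ if

$$
s,t\in J,\quad s<t,\quad t\in A\qquad\Longrightarrow\qquad s\in A\ \text{ and }\ g(s)\le g(t).
$$

If $g$ increases on $[a,m]$ and on $[m,b]$, it increases on $[a,b]$.

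The function $\langle\xi,g\rangle$ is not assumed lsc, so we cannot minimize it as is done in [3]. We use instead an ordering argument of the kind systematized by Brézis and Browder [1].

**Lemma 2.** *Let $0\le a<b\le1$. If every point of $A\cap(a,b]$ is regular, then $g$ increases on $[a,b]$.*

*Proof.* The hypothesis passes to subintervals. It is therefore enough to assume $b\in A$ and to prove that $a\in A$ and $g(a)\le g(b)$.

Fix $\eta>0$ and put $\omega(s)=\eta s/(1+s)$ for $s\ge0$. For $t\in A\cap[a,b]$ and $r\ge0$ define

$$
G(t,r)=g(t)-re,\qquad N(t,r)=b-t+\langle\xi,g(b)-G(t,r)\rangle .
$$

Order these pairs by

$$
(t,r)\preceq(t',r')\iff t'\le t,\quad r'\ge r,\quad G(t',r')\le G(t,r).
$$

This is a partial order, and $N$ is nondecreasing with respect to it. Let $M$ consist of the pairs with

$$
G(t,r)\le g(b)\qquad\text{and}\qquad r\le\omega(N(t,r)).
$$

The first inequality ensures $N(t,r)\geq0$. We have $(b,0)\in M$, and $r\le\eta$ throughout $M$.

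Consider a nonempty chain in $M$. Let $\bar t$ be the infimum of its first coordinates and $\bar r$ the supremum of its second coordinates. Fix a member $(t,r)$. Every member $(t',r')\succeq(t,r)$ satisfies $g(t')\le G(t,r)+\bar re$, and the infimum of these $t'$ is $\bar t$. By (H1), $\bar t\in A$ and $G(\bar t,\bar r)\le G(t,r)\le g(b)$. Thus $(t,r)\preceq(\bar t,\bar r)$, and

$$
r\le\omega(N(t,r))\le\omega(N(\bar t,\bar r)).
$$

Taking the supremum over the chain gives $(\bar t,\bar r)\in M$. By Zorn's lemma, $M$ has a maximal element $(t,r)$.

Suppose that $t>a$. Choose data (4) at $t$ with $(\lambda_n)$ bounded, and put $r_n=r+\varepsilon_n\lambda_n$. For large $n$ we have $t_n>a$ and

$$
G(t_n,r_n)\le G(t,r)-\lambda_nc\le G(t,r),\qquad N(t_n,r_n)\ge N(t,r)+\kappa\lambda_n,
$$

where $\kappa=1$ in case $1^\circ$ and $\kappa=\langle\xi,c\rangle$ in case $2^\circ$. The derivative of $\omega$ has a positive lower bound on each bounded interval. Hence there is $\delta>0$, independent of $n$, with

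$$
\omega(N(t_n,r_n))\ge\omega(N(t,r))+\delta\lambda_n\ge r+\delta\lambda_n .
$$

As soon as $\varepsilon_n\le\delta$, the pair $(t_n,r_n)$ belongs to $M$ and strictly succeeds $(t,r)$. This contradicts maximality.

So $t=a$, which gives $a\in A$ and $g(a)\le g(b)+\eta e$. Since $C$ is closed, we may let $\eta\to0^+$. ∎

We next give two criteria for regularity. In the second one, the closedness of the level sets allows us to use a bound from above.

**Lemma 3.** *The sequence $(\lambda_n)$ in (H2) is bounded under either of the following conditions:*

*(a) the numbers $\langle\xi,g(t_n)\rangle$ are bounded from below;*

*(b) there is $z\in Y$ with $g(t_n)\le z$ for all large $n$.*

*Proof.* Only case $2^\circ$ needs an argument.

(a) By (4), $\langle\xi,g(t_n)\rangle\le\langle\xi,g(t)\rangle-\frac12\lambda_n\langle\xi,c\rangle$ for large $n$.

(b) Otherwise we may pass to a subsequence with $\lambda_n\to+\infty$. Fix $R>0$ and put $\tau_n=R/\lambda_n$, which lies in $(0,1)$ for large $n$. A convex combination of $g(t_n)\le z$ and (4) gives

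$$
g(t_n)\le(1-\tau_n)z+\tau_ng(t)+R(\varepsilon_ne-c).
$$

The right-hand side converges to $z-Rc$. By (2), $g(t_n)\le z-Rc+e$ eventually, and (H1) yields $g(t)\le z-Rc+e$. Thus $R\langle\xi,c\rangle\le\langle\xi,z+e-g(t)\rangle$ for every $R>0$, which is impossible. ∎

**Lemma 4.** *Let $0\le a<b\le1$. If $g$ increases on $(a,b)$, then it increases on $[a,b]$.*

*Proof.* Suppose that $b\in A$, take data (4) at $b$, and let $s\in(a,b)$. For large $n$ we have $s<t_n<b$. Hence $s\in A$ and

$$
g(s)\le g(t_n)\le g(b)+\lambda_n\varepsilon_ne .
$$

The first inequality and Lemma 3(a) show that $(\lambda_n)$ is bounded. In the limit we get $g(s)\le g(b)$. Thus $g$ increases on $(a,b]$; when $b\notin A$ this is immediate.

Now let $t\in A\cap(a,b]$. The closed set $A(g(t))$ contains $(a,t]$, so it contains $a$. ∎

A category argument now removes the regularity assumption. Its pattern is classical in monotonicity theorems for real functions, see [15].

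**Theorem 1.** *Assume (H1) and (H2). If $A$ is a $G_\delta$ set, then $g$ increases on $[0,1]$.*

*Proof.* Let $U$ be the union of the open subintervals of $(0,1)$ on which $g$ increases. A compact interval in $U$ splits into finitely many consecutive closed intervals on which $g$ increases. So $g$ increases on each component of $U$ and, by Lemma 4, on its closure. It remains to show that $F=(0,1)\setminus U$ is empty. Assume that it is not.

An isolated point of $F$ would be a common endpoint of two components of $U$, and would therefore belong to $U$. Thus every open interval meeting $F$ contains three points $a<m<b$ of $F$. For such points we have:

$(*)$ each $t\in[a,b]\setminus F$ lies in an interval $[t^-,t^+]$ on which $g$ increases and whose endpoints belong to $F\cap[a,b]$.

We claim that $A\cap F$ is dense in $F$. If not, we can choose $a<m<b$ in $F$ with $A\cap F\cap[a,b]=\emptyset$. A point $t\in A\cap[a,b]$ would give $t^-\in A\cap F\cap[a,b]$ by $(*)$. Hence $A\cap[a,b]=\emptyset$. But then $g$ increases vacuously on $[a,b]$, and $m\in U$. This proves the claim.

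The set $A\cap F$ is a nonempty $G_\delta$ subset of $\mathbb R$, hence a Baire space. It is covered by the closed sets $A(ke)$, $k=1,2,\dots$ So there are $k$ and an open interval $J$ with

$$
\emptyset\neq J\cap A\cap F\subset A(ke).
$$

By the claim and (H1), $J\cap F\subset A(ke)$. Choose $a<m<b$ in $J\cap F$. For $t\in[a,b]\setminus F$, property $(*)$ gives $t\in A$ and $g(t)\le g(t^+)\le ke$. Thus $[a,b]\subset A(ke)$.

By Lemma 3(b) all points of $(a,b]$ are regular, and by Lemma 2 the function $g$ increases on $[a,b]$. Again $m\in U$, a contradiction. ∎

## 3. The VI with infinite elements and the $IAR^+$ property

We can now prove the main result.

**Theorem 2.** *Let $D\subset C\setminus\{0\}$, and let $\xi\in C'\setminus\{0\}$ be positive on $D$. Let $x^*\in K$ and $f\in RLSC(K,x^*)$. Assume at least one of the following:*

*(i) each set $A_x$, $x\in K$, is a $G_\delta$ set (this holds if $x^*\in\ker K$);*

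*(ii) $D\subset\operatorname{int}C$;*

*(iii) $\langle\xi,f\rangle$ is bounded from below on $K\cap[x^*,x]$ for each $x\in K$.*

*Then $x^*$ solves (3) if and only if $f\in IAR^+(K,x^*)$. In particular, if $x^*$ solves (1), then $x^*\in\ker K$, $f\in IAR^+(K,x^*)$, and $x^*$ is an $a$-minimizer.*

*Proof.* If $f\in IAR^+(K,x^*)$, the difference quotients at $x$ in the direction $x^*-x$ lie in $-C$ for small steps. Hence $0\in f'_C(x,x^*-x)$.

Conversely, let $x^*$ solve (3). Fix $x\in K$ and put $A=A_x$ and $g(t)=f(x(t))$. Then (H1) holds. To check (H2), take $t\in A\setminus\{0\}$ and note that $x(t)+s(x^*-x(t))=x((1-s)t)$. By (3) there are $s_n\to0^+$ and $y_n\in Y$ such that $t_n=(1-s_n)t\in A$,

$$
g(t_n)\le g(t)+s_ny_n,
$$

and $(y_n)$ converges to an element of $-C_D$.

If this element lies in $-C$, then (2) gives $y_n\le\varepsilon_ne$ with $\varepsilon_n\to0^+$. Since $s_n=(t-t_n)/t$, we are in case $1^\circ$, with $\varepsilon_n/t$ in place of $\varepsilon_n$.

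If it is $(-c)_\infty$ with $c\in D$, then Lemma 1(b) and (2) give $y_n\le\mu_n(\varepsilon_ne-c)$. We are in case $2^\circ$, with $\lambda_n=s_n\mu_n$.

Under (i) we apply Theorem 1. Under (ii), case $2^\circ$ has $c\in\operatorname{int}C$, so $g(t_n)\le g(t)$ for large $n$. Then case $1^\circ$ is available too, and $t$ is regular. Under (iii), $t$ is regular by Lemma 3(a). In the last two situations we apply Lemma 2.

In each case $g$ increases on $[0,1]$. As $1\in A$, we get $A=[0,1]$ and $g(s)\le g(t)$ for $s<t$. ∎

**Remark 1.** Alternative (ii) shows that Theorems 3, 5 and 8 of [3] hold under the single semicontinuity assumption $f\in RLSC(K,x^*)$. This answers the first question. The generalized VI of [3, Theorem 8] also imposes a condition at the points outside $K$, which is not needed.

For the extended VI we need a functional positive on $C\setminus\{0\}$. The next lemma is a form of a classical fact of Krein and Rutman [12]. We include a proof for our setting.

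**Lemma 5.** *Let $D\subset C\setminus(-C)$ lie in the closure of a countable subset of $Y$. Then some $\xi\in C'\setminus\{0\}$ is positive on $D$.*

*Proof.* Let the countable set be $\{z_1,z_2,\dots\}$. The Hahn–Banach theorem gives linear functionals $\xi_j\le\varphi$ with $\langle\xi_j,z_j\rangle=\varphi(z_j)$. They satisfy $-\varphi(-y)\le\langle\xi_j,y\rangle\le\varphi(y)$, and so does $\xi=\sum_j2^{-j}\xi_j$. These bounds show that the $\xi_j$ and $\xi$ belong to $C'$ and equal $1$ at $e$.

Let $c\in D$. The continuous function $z\mapsto\varphi(z)-\varphi(z-c)$ is positive at $c$, because $c\notin-C$. So it is positive at some $z_j$. Then $\langle\xi_j,c\rangle\ge\varphi(z_j)-\varphi(z_j-c)>0$, and hence $\langle\xi,c\rangle>0$. ∎

**Corollary 1.** *Let $C$ be pointed, $x^*\in\ker K$ and $f\in RLSC(K,x^*)$. Assume that $Y$ is separable, or that $f([x^*,x])$ is separable for each $x\in K$. If $x^*$ solves the extended VI, then $f\in IAR^+(K,x^*)$. For $Y=\mathbb R^m$ the two properties are equivalent.*

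*Proof.* For separable $Y$, apply Lemma 5 and Theorem 2 with $D=C\setminus\{0\}$.

In the second case fix $x\in K$, and let $Z$ be the closed linear span of $f([x^*,x])$, which is separable. Suppose that $c\in C\setminus\{0\}$ and $(-c)_\infty\in f'(x(t),x^*-x(t))$. Since $c\notin-C$, some element of $C'$ is positive at $c$, and Lemma 1(b) gives $c\in Z$. So we may apply Lemma 5 and Theorem 2 on the segment $[x^*,x]$, with $D=(Z\cap C)\setminus\{0\}$.

For $Y=\mathbb R^m$, the $IAR^+$ property implies the extended VI by [3, Theorem 4]. ∎

The alternatives (i)–(iii) cannot all be dropped, even in the plane.

**Example 1.** Let $K=\mathbb Q\cap[0,1]$, $x^*=0$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $D=C\setminus\{0\}$. The functional $\xi=(1,1)$ is positive on $D$. List the points of $K\setminus\{0\}$ as $r_1,r_2,\dots$ and put

$$
f(0)=(0,2),\qquad f(r_k)=(-k^2,k).
$$

All level sets are finite, so $f\in RLSC(K,0)$. If $r_{k_n}$ increases strictly to $x\in K$, then $k_n\to\infty$ and $k_n^{-2}(f(r_{k_n})-f(x))\to(-1,0)$. By Lemma 1(a), $(-1,0)_\infty\in f'(x,-x)$ for all $x\in K\setminus\{0\}$. Thus $0$ solves (1). However, $\ker K=\emptyset$, and $f(r_1)\in f(0)-\operatorname{int}C$.

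## 4. Necessity of a positive functional

We now construct solutions of (1) that are not even $w$-minimizers, although all the scalarizations are lsc. Let $\Gamma$ be a set of cardinality $\aleph_1$, and let $\delta_\gamma$, $\gamma\in\Gamma$, be the unit vectors of $\ell^p(\Gamma)$. The weight $\rho$ used below is modelled on the semicontinuous functions that describe complete Erdős space, see [7].

**Proposition 1.** *Let $D\subset C\setminus\{0\}$ and $1<p<\infty$. Let $T:\ell^p(\Gamma)\to Y$ be a linear map such that each $u_\gamma=T\delta_\gamma$ is a positive multiple of an element of $D$, and $\xi\circ T$ is continuous for each $\xi\in C'$. Then there is $f:[0,1]\to Y$ such that $\langle\xi,f\rangle$ is lsc for all $\xi\in C'$, the point $x^*=0$ solves (1), and*

$$
f(0)=0,\qquad f(1)=-e.
$$

*Proof.* **A. Construction.** Identify $\Gamma$ with a subset of $\{0,1\}^{\mathbb N}$. Each point of the Cantor set $P$ has a unique expansion $x=\sum_{k\ge1}2d_k(x)3^{-k}$ with $d_k(x)\in\{0,1\}$. The digits $d_k$ are continuous on $P$.

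Put $k_n=2^{n-1}$ for $n\ge1$. The blocks $\{k_n,3k_n,5k_n,\dots\}$ partition the positive integers. We use the first digit of each block as a switch and the remaining digits as a label:

$$
S(x)=\{n\mid d_{k_n}(x)=0\},\qquad \theta_n(x)=\big(d_{(2j+1)k_n}(x)\big)_{j\ge1}\in\{0,1\}^{\mathbb N}.
$$

For $x\in P$ and $\gamma\in\Gamma$ define

$$
\sigma(x)=\sum_{n\in S(x)}\frac1n,\qquad \rho(x)=2^{-\sigma(x)},\qquad b_\gamma(x)=\max\{n^{-1/p}\mid n\in S(x),\ \theta_n(x)=\gamma\},
$$

where $2^{-\infty}=0$ and $\max\emptyset=0$. On $[0,1]\setminus P$ put $\rho=b_\gamma=0$.

Let $w(x)=(\rho(x)b_\gamma(x))_{\gamma\in\Gamma}$. If $\rho(x)>0$, then $\sum_\gamma b_\gamma(x)^p\le\sigma(x)$, so $\|w(x)\|_p\le2^{-\sigma(x)}\sigma(x)^{1/p}\le1$. Otherwise $w(x)=0$. We may therefore define

$$
f(x)=-\rho(x)e-Tw(x).
$$

Since $S(0)=\mathbb N$ and $S(1)=\emptyset$, we have $f(0)=0$ and $f(1)=-e$.

**B. Semicontinuity.** The function $\sigma$ is a supremum of continuous functions on the closed set $P$. Hence $\rho$ is upper semicontinuous (usc) on $[0,1]$. For $\alpha>0$,

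$$
\{x\mid b_\gamma(x)\ge\alpha\}=\bigcup_{n\le\alpha^{-p}}\{x\in P\mid d_{k_n}(x)=0,\ \theta_n(x)=\gamma\}
$$

is closed. So $b_\gamma$ is usc, and so is the product $\rho b_\gamma$ of bounded nonnegative usc functions.

Let $\xi\in C'$. As $\xi\circ T$ is continuous, the nonnegative numbers $\langle\xi,u_\gamma\rangle$ form an element of $\ell^{q}(\Gamma)$, where $q=p/(p-1)$, and

$$
-\langle\xi,f(x)\rangle=\langle\xi,e\rangle\rho(x)+\sum_\gamma\langle\xi,u_\gamma\rangle\,\rho(x)b_\gamma(x).
$$

Only countably many coefficients are nonzero, and the series converges uniformly by Hölder's inequality. Thus $\langle\xi,f\rangle$ is lsc.

**C. The inequality.** At $x=0$ the direction is $0$, and (1) holds. If $x>0$ and $\rho(x)=0$, then $f(x)=0$. Approaching $x$ from the left through points outside $P$, we get $0\in f'(x,-x)$.

Let $\rho(x)>0$. Then $x\in P$ and $x>0$. Since $\sigma(x)<\infty$, infinitely many $n$ lie outside $S(x)$. As $\Gamma$ is uncountable, there is $\gamma\in\Gamma$ different from all the labels $\theta_m(x)$.

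For $n\notin S(x)$, define $x_n\in P$ by changing only the $n$-th block of digits of $x$, so that $d_{k_n}(x_n)=0$ and $\theta_n(x_n)=\gamma$. The first digit that changes is the $k_n$-th, and it drops from $1$ to $0$. Hence

$$
3^{-k_n}\le x-x_n\le3^{1-k_n}. \tag{5}
$$

Moreover $S(x_n)=S(x)\cup\{n\}$, so $\rho(x_n)=2^{-1/n}\rho(x)$. We also have $b_\gamma(x)=0$, $b_\gamma(x_n)=n^{-1/p}$, and $b_\beta(x_n)=b_\beta(x)$ for $\beta\ne\gamma$. By the linearity of $T$,

$$
f(x_n)=2^{-1/n}\big(f(x)-\rho(x)n^{-1/p}u_\gamma\big).
$$

Let $n\to\infty$ outside $S(x)$. Since $p>1$,

$$
v_n:=n^{1/p}\big(f(x_n)-f(x)\big)=n^{1/p}(2^{-1/n}-1)f(x)-2^{-1/n}\rho(x)u_\gamma\ \longrightarrow\ -\rho(x)u_\gamma .
$$

The difference quotient in the direction $-x$ with step $s_n=(x-x_n)/x$ equals $v_n/(n^{1/p}s_n)$. By (5), $n^{1/p}s_n\to0^+$. Lemma 1(a) gives $(-u_\gamma)_\infty\in f'(x,-x)$, and this element belongs to $-C_D$. ∎

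This yields the example with a pointed cone asked for in [3].

**Example 2.** In the Hilbert space $Y=\mathbb R\times\ell^2(\Gamma)$ consider the closed convex cone

$$
C=\{(r,y)\mid r+y_\gamma\ge0\ \text{ for all }\gamma\in\Gamma\}.
$$

The point $e=(1,0)$ is interior to $C$. If $(r,y)\in C\cap(-C)$, then $y_\gamma=-r$ for all $\gamma$, which forces $r=0$ and $y=0$. So $C$ is pointed.

Apply Proposition 1 with $D=C\setminus\{0\}$, $p=2$ and $Ty=(0,y)$. We obtain a bounded function $f:[0,1]\to Y$ with $\langle\xi,f\rangle$ lsc for all $\xi\in C'$. The point $0$ solves the extended VI and is not a $w$-minimizer.

To treat arbitrary cones we use the following special case of a theorem of James [11], which extends work of V. I. Gurariĭ and N. I. Gurariĭ. *For every superreflexive Banach space $Z$ there is $p\in(1,\infty)$ such that*

$$
\Big\|\sum_{i=1}^na_iz_i\Big\|\le2\Big(\sum_{i=1}^n|a_i|^p\Big)^{1/p} \tag{6}
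$$

*for every normalized monotone basic sequence $(z_i)$ in $Z$, all $n$ and all real $a_i$.* Monotone means that the left-hand side is always nondecreasing in $n$. Superreflexive spaces are reflexive, and their quotients are superreflexive. They include the Hilbert spaces and the spaces $L^r$, $1<r<\infty$.

**Theorem 3.** *Let $Y$ be a separable topological vector space or a superreflexive Banach space, and let $D\subset C\setminus\{0\}$. The following are equivalent.*

*(a) Some $\xi\in C'\setminus\{0\}$ is positive on $D$.*

*(b) For all $X$, $K$, $x^*\in\ker K$ and $f\in RLSC(K,x^*)$, if $x^*$ solves (1), then $f\in IAR^+(K,x^*)$.*

*(c) For every $f:[0,1]\to Y$ with $\langle\xi,f\rangle$ lsc for all $\xi\in C'$, if $0$ solves (1), then $0$ is a $w$-minimizer.*

*For separable $Y$ they hold exactly when $D\cap(-C)=\emptyset$.*

*Proof.* Theorem 2 gives (a)⇒(b), and (b)⇒(c) follows from the observations at the end of Section 1. Condition (a) forces $D\cap(-C)=\emptyset$, and for separable $Y$ the converse is Lemma 5. It remains to assume that (a) fails and to disprove (c).

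**A.** Suppose that there is $v\in D\cap(-C)$. Adapting [3, Example 6], put

$$
f(x)=-\frac{x}{1-x}\,v\quad(0\le x<1),\qquad f(1)=-e.
$$

For $\xi\in C'$ the function $\langle\xi,f\rangle$ vanishes on $[0,1)$ and is nonpositive at $1$, so it is lsc. For $x<1$ the derivative $f'(x,-x)$ contains $x(1-x)^{-2}v\in-C$. At $x=1$ the difference quotient with step $s$ is $s^{-2}(se-(1-s)v)$, which tends to $(-v)_\infty$ by Lemma 1(a). Thus $0$ solves (1), while $f(1)=f(0)-e$. So (c) fails. This settles the separable case.

**B.** Let $Y$ be superreflexive and $D\cap(-C)=\emptyset$. Put $Z=Y/(C\cap(-C))$, and let $\pi:Y\to Z$ be the quotient map. Then $\pi c\neq0$ for $c\in D$. The elements of $C'$ act on $Z$ and separate its points. Since $Z$ is reflexive, their linear span is norm dense in the dual $Z'$.

We claim that for every countable $H\subset Z'$ there is $c\in D$ such that all members of $H$ vanish at $\pi c$. Choose a sequence of norm one functionals $\xi_j\in C'$ whose closed linear span contains $H$. The functional $\sum_j2^{-j}\xi_j$ is a nonzero element of $C'$. Since (a) fails, it vanishes at some $c\in D$. Then every $\xi_j$ vanishes at $c$, which proves the claim.

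We now follow Mazur's method of selecting basic sequences. By recursion on the countable ordinals $\gamma<\omega_1$ we choose positive multiples $u_\gamma$ of elements of $D$ such that $\|\pi u_\gamma\|=1$ and

$$
\|z\|\le\|z+\lambda\pi u_\gamma\|\qquad\text{for all }\lambda\in\mathbb R,\ z\in Z_\gamma:=\operatorname{span}\{\pi u_\beta\mid\beta<\gamma\}. \tag{7}
$$

At stage $\gamma$ the space $Z_\gamma$ is separable. So the unit ball of $Z'$ contains a countable set $H$ with $\|z\|=\sup_{\zeta\in H}\langle\zeta,z\rangle$ for $z\in Z_\gamma$. Take $c$ from the claim and put $u_\gamma=c/\|\pi c\|$. Then (7) holds.

By (7), $(\pi u_{\gamma_i})$ is a normalized monotone basic sequence whenever $\gamma_1<\gamma_2<\dots$ Every finite subset of $\omega_1$ begins such a sequence of ordinals. Hence (6) provides $p\in(1,\infty)$ and a bounded operator $T_0:\ell^p(\omega_1)\to Z$ with $T_0\delta_\gamma=\pi u_\gamma$.

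Complete $(\delta_\gamma)$ to a Hamel basis of $\ell^p(\omega_1)$. Put $T\delta_\gamma=u_\gamma$, and for every other basis vector $h$ choose $Th\in\pi^{-1}(T_0h)$. This defines a linear map $T:\ell^p(\omega_1)\to Y$ with $\pi T=T_0$. Each $\xi\in C'$ factors continuously through $\pi$, so $\xi\circ T$ is continuous. Proposition 1 now shows that (c) fails. ∎

## 5. Final remarks

When all the scalarizations are radially lsc, Theorem 2 has a short proof. One applies the scalar result [3, Corollary 3] to $\langle\zeta+\varepsilon\xi,f\rangle$, with $\zeta\in C'$, and lets $\varepsilon\to0^+$. Section 2 is needed because closed level sets do not make these functions lsc. Example 1 shows that the two settings behave differently once boundary directions of $C$ are allowed.

The standing assumption $\operatorname{int}C\neq\emptyset$ cannot simply be omitted. Take $C=\mathbb R_+\times\{0\}$ in $\mathbb R^2$ and $f(x)=(\chi(x),x)$ on $[0,1]$, where $\chi$ is unbounded from below on every nondegenerate subinterval. Each level set has at most one point, and $(-1,0)_\infty\in f'(x,-x)$ for all $x>0$. Yet $f$ does not increase.

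Sufficiency of condition (a) in Theorem 3 holds in every topological vector space, by Theorem 2. We have proved its necessity for all cones only in separable and in superreflexive spaces. Proposition 1 supplies counterexamples for particular cones in other spaces, such as the nonnegative cone of $\ell^\infty(\Gamma)$, with $T$ the inclusion of $\ell^2(\Gamma)$. We do not know whether Theorem 3 holds in every reflexive Banach space.
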